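# The Price of Dimension Collapse in Multimodal Contrastive Learning: From One Lost Dimension to a Transition at 60°

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal contrastive learning (MCL) is meant to make every image and its caption each other's nearest neighbor. Yi, Douady and Chen model dimension collapse by confining the modalities to different subspaces, and argue that this prevents such perfect alignment. Two questions remain: (1) How many pairs can be perfectly aligned nonetheless? (2) What does the constraint do to the optimum of the full loss? For fixed subspaces with arbitrary principal angles, we determine the small-margin capacity up to a constant factor and the low-temperature loss up to an additive constant. Unequal acute angles cost exactly *one dimension*, however small the shared space is. For two hyperplanes, we find a transition at *60°*. At margin $m$, the capacity gains a factor $\log(1/m)$ below this angle, a factor $\log\log(1/m)$ at it, and only a bounded factor above it. The gain comes from a ladder of parallel spheres. Between 55° and 60°, we prove that this ladder is optimal, including its leading constant.

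## 1 Introduction

Models such as CLIP (Radford et al., 2021) retrieve by comparing unit vectors from two encoders. The outputs of these encoders lie apart, which is known as the *modality gap* (Liang et al., 2022). Yi et al. (2025) attribute the gap to a *subspace constraint*: images lie in a subspace $\mathbb A$ and texts in a subspace $\mathbb B$. Working with two hyperplanes and von Mises–Fisher marginals, they conclude that pairs cannot be perfectly aligned. They propose projecting onto the shared space $\mathbb C=\mathbb A\cap\mathbb B$.

Their obstruction requires samples that fill both spheres. An encoder, however, may leave empty the places where a wrong caption would beat the right one. We ask **how much space must be left empty**, and we optimize over all configurations, with no distributional assumption.

The answer is governed by the multiplicities of the principal angles. Earlier capacity results (Bangachev et al., 2025, 2026) put both modalities on one sphere, where this dependence does not arise. Related work is discussed in Appendix A. Our contributions are as follows:

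- We determine the order of the capacity for perfect alignment, for arbitrary principal angles (Theorem 1).
- We show that the same function determines the minimal MCL loss, uniformly in the number of pairs (Theorem 2).
- For hyperplanes at an angle of at most 60°, we prove that paired samples merge at low temperature (Corollary 1).
- Between 55° and 60°, we find the exact asymptotics. Below the endpoint 60°, we also find the limiting law of the distances between paired samples (Theorem 3).

## 2 Preliminary

Fix linear subspaces $\mathbb A,\mathbb B\subset\mathbb R^h$. An *$N$-pair configuration* consists of unit vectors $x_i\in\mathbb A$ and $y_i\in\mathbb B$, for $i\le N$.

**Definition 1 (MCL Loss).** At temperature $\tau>0$, let
$$\mathcal L_{\rm MCL}=\frac1N\sum_i\Big[\log\sum_j e^{(x_i\cdot y_j-x_i\cdot y_i)/\tau}+\log\sum_j e^{(x_j\cdot y_i-x_i\cdot y_i)/\tau}\Big].$$
Its minimum over $N$-pair configurations is $\mathcal L^*(N,\tau)$.

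**Definition 2 (Capacity).** A configuration has *margin* $m>0$ if
$$x_i\cdot y_i\ge m+\max(x_i\cdot y_j,\ x_j\cdot y_i)\qquad\text{for all } i\ne j.$$
The *capacity* $N^*(m)$ is the largest size of such a configuration.

Having some positive margin is the Perfect Alignment of Yi et al.

Let $d=\max(\dim\mathbb A,\dim\mathbb B)$, and let $c_1\ge\dots\ge c_r>0$ be the nonzero cosines of the principal angles. We assume $d\ge3$ and $r\ge2$. Constants may depend on the subspaces, and $\asymp$ means equality up to constant factors.

## 3 Perfect Alignment and the Principal Angles

### 3.1 Capacity Under the Subspace Constraint

We first define the function that describes both problems.

**Definition 3 (Growth Function).** If $r<d$, or if all the $c_i$ are equal, set $F(m)=m^{-(r-1)/2}$. Otherwise set
$$F(m)=m^{-(d-2)/2}\,\ell(m).$$
Here $\ell=1$ unless exactly $d-1$ cosines coincide. In that case, let $c$ be the remaining cosine divided by the repeated one, and set
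$$\ell(m)=\begin{cases}\log(1/m),&c>1/2,\\ \log\log(1/m),&c=1/2,\\ 1,&c<1/2.\end{cases}$$

**Theorem 1.** *As $m\to0$, it holds that $N^*(m)\asymp F(m)$.*

The proof is in Appendix B.1. A common $d$-dimensional space has capacity of order $m^{-(d-1)/2}$. Unequal acute angles therefore cost one dimension, even when $\mathbb C=\{0\}$.

### 3.2 The Optimal Loss

The loss is an average, so an optimizer might profit by sacrificing some pairs. The next theorem shows that this profit is bounded.

**Theorem 2.** *There are $C,\tau_0>0$ such that, for all $N\ge1$ and $\tau\le\tau_0$,*
$$\Big|\mathcal L^*(N,\tau)-2\log\Big(1+\frac N{F(\tau)}\Big)\Big|\le C.$$

The proof is in Appendix B.2.

> **Convergence 1:** At low temperature, the optimal loss is, up to a constant, that of a system that distinguishes $F(\tau)$ pairs.

## 4 Representational Convergence Between Two Hyperplanes

In this section, $h\ge4$ and $\mathbb A,\mathbb B$ are hyperplanes at angle $\phi\in(0°,90°)$. Then $d=h-1$ and $c=\cos\phi$, so the threshold $c=1/2$ is $\phi=60°$.

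### 4.1 The Ladder

Choose unit vectors $e_A\in\mathbb A$ and $e_B\in\mathbb B$ orthogonal to $\mathbb C$, with $e_A\cdot e_B=\cos\phi$. The *rung at height $t$* consists of the pairs
$$x=\sqrt{1-t^2}\,\omega+te_A,\qquad y=\sqrt{1-t^2}\,\omega+te_B,\qquad \omega\in\mathbb C,\ |\omega|=1.$$

Each rung is perfectly aligned by itself. For small $t>0$, the best match for $x$ in $\mathbb B$ has height about $t\cos\phi$. Texts at heights between about $(2\cos\phi-1)t$ and $t$ would thus beat its partner, and this band must stay empty.

Below 60°, a geometric sequence of rungs fits between these bands. Above 60°, each band crosses the shared sphere. At 60°, curvature leaves room for a next rung at a height of order $t^3$.

Using many heights lowers the loss by an unbounded amount. This forces most pairs close to $\mathbb C$.

**Corollary 1.** *Let $\phi\le60°$, $\tau\to0$ and $N\ge F(\tau)$. If $\mathcal L_{\rm MCL}\le\mathcal L^*(N,\tau)+O(1)$, then $\frac1N\sum_i|x_i-y_i|^2\to0$. In particular, the distance between the modality means tends to zero.*

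### 4.2 Exact Asymptotics

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb C$. Let $A(m)$ be the largest number of points on this sphere with pairwise inner products at most $1-m$. Define
$$\frac1{Z(\tau)}=\int e^{-|\omega-\omega'|^2/2\tau}\,d\sigma(\omega'),\qquad
L(\tau)=\begin{cases}\dfrac{\log(1/\tau)}{-\log(2\cos\phi-1)},&\phi<60°,\\[3mm]\dfrac{2\log\log(1/\tau)}{\log3},&\phi=60°.\end{cases}$$

**Theorem 3.** *Let $55°\le\phi\le60°$. Let $m,\tau\to0$ and $N/F(\tau)\to\infty$. Then:*

- *(A1) $N^*(m)=(1+o(1))\,L(m)A(m)$.*
- *(A2) $\mathcal L^*(N,\tau)=2\log\dfrac{N}{L(\tau)Z(\tau)}+o(1)$.*
- *(A3) If $\phi<60°$ and $\mathcal L_{\rm MCL}\le\mathcal L^*(N,\tau)+o(1)$, the empirical law of $\log|x_i-y_i|^2/\log\tau$ converges to the uniform law on $[0,1]$.*

*The same statements hold for every $\phi\le60°$ if we admit only configurations in which $x_i$ and $y_i$ have equal projections onto $\mathbb C$.*

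Corollary 1 is proved in Appendix B.2, and Theorem 3 in Appendix B.3.

> **Convergence 2:** For $55°\le\phi<60°$, optimal pairs merge at no single rate. Their distances spread evenly, on a logarithmic scale, between $\sqrt\tau$ and $1$.

## 5 What Shared Space Projection Discards

Theorem 1 can also be applied with $\mathbb C$ in place of both subspaces. Comparing the two growth functions gives the following.

**Corollary 2.** *Let $r=d$, $\mathbb A\ne\mathbb B$ and $d_C=\dim\mathbb C\ge3$. After projection onto $\mathbb C$ and renormalization, at most $O(m^{-(d_C-1)/2})$ pairs can have margin $m$. This matches the order of $N^*(m)$ if and only if $d_C=d-1$ and the one nonzero principal angle exceeds 60°.*

## 6 Conclusion

Perfect alignment survives the subspace constraint, at a cost that can be read from the principal angles. The same cost appears in the optimal loss. For hyperplanes, 60° separates a regime where one sphere is optimal up to constants from a regime where a growing ladder does better.

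## Appendix A: More Discussions

### A.1 Related Work

**Optimal representations.** Wang and Isola (2020) introduced the analysis by alignment and uniformity. Cai et al. (2026) study the population energy of two modalities on a common manifold. Bangachev et al. (2025) bound margin capacity through spherical codes, and Bangachev et al. (2026) treat general relevance patterns. None of these works constrains the principal angles.

**Modality gap.** A single rung is a version of the constant-coordinate constructions of Lee et al. (2024) and Bangachev et al. (2025). Chowers et al. (2026) show that an orthogonal gap preserves nearest neighbors. Our results concern how many rungs can coexist, and whether any other configuration does better.

**The subspace constraint.** The proof of Corollary 2 of Yi et al. (2025) lets every point of a sphere compete with the true partner. When only samples compete, one rung is already perfectly aligned. Their Theorem 3 optimizes the loss of the center pair and concerns the angle between normalized means. Our Corollary 1 concerns the full loss and the distance between means.

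**Techniques.** Lemma 1 adapts the parametrizations of Minty (1962) and Dudley (1974). Lemma 5 uses Sinkhorn scaling (Sinkhorn, 1964), in a variational form close to that of Feydy et al. (2019).

### A.2 Limitations

The embeddings are free variables, and the subspaces are fixed as $m,\tau\to0$. The constants depend on the dimension and on the spacing of the cosines, so the results make no numerical prediction for trained CLIP models. For $\phi<55°$, we prove the leading constant only under the equal-projection condition. Theorems 1 and 2 need no such condition.

## Appendix B: Proofs

### B.1 Details of Theorem 1

In coordinates along the principal vectors, $x\cdot y=\sum_{i\le r}c_iu_iv_i$. If $r=d$, this is $u\cdot Dv$, where $u,v\in\mathbb S^{d-1}$ and $D=\operatorname{diag}(c_i)$. If $r<d$, then for upper bounds we pad $u,v$ to unit vectors in $\mathbb R^{r+1}$, pad $D$ with a zero, and replace $d$ by $r+1$.

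Put $n=d-2\ge1$. A *pair* is $z=(u,v)$, and primes refer to a second pair. Define
$$\lambda=u\cdot Dv,\qquad q(z,z')=(u-u')\cdot D(v-v'),$$
$$\kappa_1=|Dv-\lambda u|,\qquad\kappa_2=|Du-\lambda v|,\qquad\kappa=\max(\kappa_1,\kappa_2)\le1.$$

A set of pairs is **$\eta$-aligned** if $(u'-u)\cdot Dv\le\eta$ and $(v'-v)\cdot Du\le\eta$ for all its members $z,z'$. Both cross scores are then at most $\min(\lambda,\lambda')+\eta$, so
$$q\ge|\lambda-\lambda'|-2\eta.\tag1$$

Such a set has **size $O(M)$** if it is a union of at most $CM$ *clusters*, meaning sets on which $q\le C\eta$. Constants never depend on the set or on $\eta$. For $\eta$ bounded below, one cluster suffices, so we may take $\eta$ small.

We use two standard asymptotics. First, $A(m)m^{n/2}$ has a positive finite limit (Borodachov et al., 2007). Second, $Z(\tau)\tau^{n/2}$ has a positive finite limit, by Laplace's method.

#### B.1.1 Proof of Theorem 1

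A configuration with margin $m$ is $\eta$-aligned for every $\eta>0$, and its distinct pairs have $q\ge2m$. Apply Theorem S1 with $\eta=m/C$. Each cluster then contains at most one pair, which gives the upper bound. Theorem S2 gives the lower bound. ∎

#### B.1.2 Auxiliary Theorems Part 1

**Theorem S1.** *Every $\eta$-aligned set has size $O(F(\eta))$.*

*Proof.* Let $\mu$ be the largest multiplicity of an entry of $D$. Sum Lemma 2 over $k=2^j\sqrt\eta\le1$. The resulting size is

- $O(\eta^{-(n+1)/2})$ if $\mu=d$;
- $O(\eta^{-n/2}\log(1/\eta))$ if $\mu=d-1$;
- $O(\eta^{-n/2})$ if $\mu\le d-2$.

After rescaling $D$, only $D=\operatorname{diag}(1,\dots,1,c)$ with $0\le c\le1/2$ remains. This includes the padded case with $\mu=d-1$.

Regular pairs and layers are defined in B.1.3. If $c<1/2$, there are no regular pairs for small $\varepsilon$, by (6), and Lemma 3 finishes the proof.

If $c=1/2$, Lemma 3 leaves only regular pairs with $|p|\ge\sqrt\eta$. These meet $O(\log\log(1/\eta))$ layers. Cut $\mathbb S^n$ into $O(\eta^{-n/2})$ pieces of diameter at most $\sqrt\eta$. By Lemma 4, the pairs of one layer with $\hat w$ in one piece form a cluster. ∎

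**Theorem S2.** *For small $\tau$, there is a configuration with margin $\tau$ and at least $F(\tau)/C$ pairs. There is also a law $\nu$ on pairs such that, throughout its support,*
$$\int e^{(x\cdot y'-x\cdot y)/\tau}d\nu=\int e^{(x'\cdot y-x\cdot y)/\tau}d\nu\le\frac1M,\qquad M=\frac{F(\tau)}C.\tag2$$
*For hyperplanes with $\phi\le60°$, one can take $(1-o(1))L(\tau)A(\tau)$ pairs and $M=(1-o(1))L(\tau)Z(\tau)$, using only rungs.*

*Proof.* In each construction, the two score differences $x\cdot y-x\cdot y'$ and $x\cdot y-x'\cdot y$ coincide.

**Step 1: One manifold.** There are three cases.

- If $r<d$, assume $\dim\mathbb A=d$. Take $v\in\mathbb S^{r-1}$ and $u_i=c_rv_i/c_i$. Complete $x$ to a unit vector in a direction of $\mathbb A$ orthogonal to $\mathbb B$. Then $x\cdot y'=c_r\,v\cdot v'$.
- If $r=d$ and $D$ is scalar, take $u=v\in\mathbb S^{d-1}$.
- Otherwise, take $u=v\in\mathbb S^{d-1}$ with $v\cdot Dv=\lambda_0$, where $\lambda_0\in(c_d,c_1)$ is not an entry of $D$. This is a compact smooth $(d-2)$-manifold. On it, the score difference equals $\frac12(v-v')\cdot D(v-v')$.

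In every case the score difference is at least $\frac{c_r}2|v-v'|^2$. A maximal $\sqrt{2\tau/c_r}$-separated set and normalized surface measure prove the claims whenever $F$ has no logarithmic factor.

**Step 2: The ladder.** Rescale so that $D=\operatorname{diag}(1,\dots,1,c)$, with $c\ge1/2$ and $c\ne1$. Put $\theta=2c-1$. For $u=v=(\rho\omega,t)$, where $\rho=\sqrt{1-t^2}$, expansion gives
$$2\,u\cdot D(u-u')=\rho\rho'|\omega-\omega'|^2+G,\qquad G=(\rho-\rho')^2+(t-t')(\theta t-t').$$

Start from $t_0=1/\log(1/\tau)$. If $c>1/2$, set $t_{j+1}=\psi t_j$ for a fixed $0<\psi<\min(\theta,1/\theta)$. If $c=1/2$, set $t_{j+1}=t_j^3/32$. Use all heights $\pm t_j$ with $t_j\ge\sqrt\tau\log(1/\tau)$. Their number is, respectively,
$$J\sim\frac{\log(1/\tau)}{\log(1/\psi)}\qquad\text{or}\qquad J\sim\frac{2\log\log(1/\tau)}{\log3}.$$

Distinct heights satisfy $G\ge\gamma\min(t^2,t'^2)$ for a constant $\gamma>0$. The product term alone gives this, except when $c=1/2$, $tt'>0$ and $|t'|<|t|$. In that case $|\rho-\rho'|\ge t^2/4$, so $G\ge t^4/16-t^4/32\ge t'^2$.

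Thus $G\ge\gamma\tau\log^2(1/\tau)$ between rungs. Placing $A(\tau/\rho^2)\sim A(\tau)$ points on each rung gives margin $\tau$. For the uniform mixture of the rungs, the integral in (2) is at most
$$\frac1{JZ(\tau/\rho^2)}+e^{-\gamma\log^2(1/\tau)/2}=\frac{1+o(1)}{JZ(\tau)}.$$
For hyperplanes with $\phi<60°$, let $\psi\uparrow\theta$ sufficiently slowly. ∎

#### B.1.3 Technical Lemmas Part 1

Throughout this part, all pairs belong to one $\eta$-aligned set.

**Lemma 1.** *Let $\sqrt\eta\le k\le1$. The pairs with $k\le\kappa_1\le2k$ and $u$ in a given ball of radius $k$ have size $O((k/\sqrt\eta)^n)$. The same holds with $(\kappa_2,v)$ in place of $(\kappa_1,u)$.*

*Proof.* Write $Dv=\lambda u+\kappa_1e$, with $e$ a unit vector orthogonal to $u$. Split the pairs into $O(1)$ parts in which $|u-u'|\le\varepsilon_0k$ and $|e-e'|\le\varepsilon_0$, for a small absolute constant $\varepsilon_0$. Within one part, put
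$$a=u'-u,\qquad b=k(e'-e),\qquad\varrho=\sqrt{|a|^2+|b|^2}\le2\varepsilon_0k.$$

Since $u\cdot a=-u'\cdot a=-|a|^2/2$,
$$a\cdot Dv=-\tfrac\lambda2|a|^2+\kappa_1e\cdot a,\qquad-a\cdot Dv'=-\tfrac{\lambda'}2|a|^2-\kappa_1'e'\cdot a.\tag3$$
Both quantities are at most $\eta$. Hence $ke\cdot a$ and $-ke'\cdot a$ are at most $|a|^2/2+\eta$. Their sum is $-a\cdot b\ge-\varrho^2/2$. Therefore
$$a\cdot b\ge-|a|^2-2\eta,\qquad k|e\cdot a|,\ k|e'\cdot a|\le\varrho^2+\eta,\qquad q\le5\varrho^2+4\eta.\tag4$$

Let $g=a+b/4$, the increment of $u+ke/4$. By (4), $|g|^2\ge\varrho^2/16-\eta$. Moreover, $u\cdot b=-ke'\cdot a$ and $e\cdot b=-|b|^2/(2k)$. Thus
$$|u\cdot g|+|e\cdot g|\le C(\varrho^2+\eta)/k\le C(\varepsilon_0\varrho+\sqrt\eta).$$

Fix a member $(u_0,e_0)$ of the part. The last bound persists with $u_0,e_0$ in place of $u,e$. Let $\Pi$ project onto the $n$-dimensional space $\{u_0,e_0\}^\perp$. Then
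$$\varrho\le4|\Pi g|+C\varepsilon_0\varrho+C\sqrt\eta,$$
and the middle term can be absorbed. By (4), pairs whose points $\Pi(u+ke/4)$ share a cube of side $\sqrt\eta$ form a cluster. These points have diameter $O(k)$, which gives the count. ∎

**Lemma 2.** *Let $\mu$ be the largest multiplicity in $D$. For $\sqrt\eta\le k\le1$, the pairs with $k\le\kappa\le2k$ have size $O(\eta^{-n/2}k^{d-1-\mu})$. Those with $\kappa\le\sqrt\eta$ have size $O(\eta^{-(\mu-1)/2})$.*

*Proof.* We have
$$|D^2u-\lambda^2u|\le|D(Du-\lambda v)|+|\lambda|\,|Dv-\lambda u|\le2\kappa,\tag5$$
and likewise for $v$. All but at most one of the distinct eigenvalues of $D^2$ stay a fixed distance from $\lambda^2$. So $u$ and $v$ lie within $C\kappa$ of an eigenspace.

When $\kappa\le2k$, each therefore lies in one of $O(k^{1-\mu})$ balls of radius $k$. Apply Lemma 1 to whichever of $\kappa_1,\kappa_2$ is larger. For $\kappa\le\sqrt\eta$, use balls of radius $\sqrt\eta$ for $u$. Each gives a cluster, by (3). ∎

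For the next two lemmas, let $D=\operatorname{diag}(1,\dots,1,c)$ with $0\le c<1$, and put $\theta=2c-1$. Write $u=(\bar u,t)$ and $v=(\bar v,s)$, and define
$$w=\tfrac{\bar u+\bar v}2,\qquad\delta=\tfrac{\bar u-\bar v}2,\qquad p=\tfrac{t+s}2,\qquad\chi=\tfrac{t-s}2.$$
Then
$$\Lambda:=1-\lambda=(1-c)p^2+H,\qquad H:=2|\delta|^2+(1+c)\chi^2.$$

Fix $0<\varepsilon<\min(1/2,1-c)$. Call a pair **regular** if $\Lambda\le\varepsilon/4$ and $\min(t^2,s^2)>2(1-\varepsilon)\Lambda$. This minimum equals $(|p|-|\chi|)^2$. A regular pair thus has $|p|>2|\chi|$ and $p^2>2(1-\varepsilon)\Lambda$, whence
$$(1-c)p^2\le\Lambda\le p^2,\qquad0\le E:=H/p^2\le\theta/2+\varepsilon.\tag6$$

**Lemma 3.** *For each fixed $K$, the pairs that are irregular or have $\Lambda\le K\eta$ have size $O(\eta^{-n/2})$.*

*Proof.* We have $\kappa_1^2=2\Lambda-\Lambda^2-(1-c^2)s^2$, and the same formula for $\kappa_2^2$ with $t$. Since $(1-c)(t^2+s^2)\le2\Lambda$,
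$$\Lambda(1-c-\Lambda)\le\kappa^2\le2\Lambda.\tag7$$
Lemma 2 therefore handles $\Lambda\le K\eta$. We may assume $\Lambda>K\eta$, with $K$ large.

**Step 1: $\Lambda>\varepsilon/4$.** Lemma 2 handles $\kappa\le\sqrt\eta$, and also $\kappa$ above any fixed constant. Consider a small dyadic range $k\le\kappa\le2k$ with $k\ge\sqrt\eta$. By (5), $\lambda^2$ is within $4k$ of $c^2$ or of $1$.

In the first case, (5) gives $|\bar u|,|\bar v|\le Ck$. In the second case, $\lambda\le-1/2$. Then (3) gives $|a|^2/4\le\eta+2k|a|$ for every other pair, so $|u'-u|\le Ck$, and similarly $|v'-v|\le Ck$.

In both cases $O(1)$ balls of radius $k$ suffice. The bounds $(k/\sqrt\eta)^n$ from Lemma 1 sum to $O(\eta^{-n/2})$.

**Step 2: Each remaining pair excludes a cap.** By symmetry, it suffices to count pairs with $\Lambda\le\varepsilon/4$ and $t^2\le2(1-\varepsilon)\Lambda$. Put $\omega=(\bar u/|\bar u|,0)$. Then $u$ and $v$ lie within $C\sqrt\Lambda$ of $\omega$, and
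$$|\bar u|\ge1-t^2/2-t^4/2\ge\lambda+\varepsilon\Lambda/2.$$
If some pair had $|v'-\omega|\le\varepsilon\sqrt\Lambda/8$, we would obtain
$$Du\cdot v'\ge|\bar u|-\tfrac12|v'-\omega|^2-|t|\,|v'-\omega|\ge\lambda+\varepsilon\Lambda/4>\lambda+\eta.$$
This contradicts alignment.

**Step 3: Packing the caps.** For dyadic $k$, let $\Omega_k$ be a maximal $k$-separated set among the points $\omega$ with $k\le\sqrt\Lambda<2k$. Around each point of $\Omega_k$, draw a cap of radius $\varepsilon k/32$ in $\mathbb S^n$.

Caps of one scale are disjoint. If $k'/k$ is below a suitable constant, Step 2 gives $|\omega-\omega'|\ge\varepsilon k/8-Ck'\ge\varepsilon k/16$, so caps of these two scales are disjoint too. The caps thus have bounded overlap, and $\sum_k|\Omega_k|k^n\le C$.

By (7) and Lemma 1, scale $k$ has size $O(|\Omega_k|(k/\sqrt\eta)^n)$. Summing finishes the proof. ∎

Now let $c\ge1/2$. For regular pairs, put $\hat w=w/|w|$ and
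$$(\Phi,\theta_*)=\begin{cases}(|p|e^{-E/\theta},\ \theta),&c>1/2,\\(1/\log(1/|p|),\ 1/3),&c=1/2.\end{cases}$$
Fix $\vartheta\in(\theta_*,1)$. A **layer** consists of the regular pairs with a given sign of $p$ and a given index $\lfloor\log\Phi/\log\vartheta\rfloor$.

**Lemma 4.** *Assume either that $1/2\le c\le\cos55°$, or that $1/2\le c<1$ and all pairs have $\delta=0$. If $\varepsilon$ is small enough in terms of $c$ and $\vartheta$, any two pairs in one layer satisfy*
$$q\le|\hat w-\hat w'|^2+C\,\frac{(|\hat w-\hat w'|^2+\eta)^2}{\min(p^2,p'^2)}.$$

*Proof.* **Step 1: Reduction.** Assume $p\ge p'>0$. Write $\Delta$ for an unprimed quantity minus its primed version, and put $\xi=(\sqrt c\,\chi,\delta)$. Then
$$q=|w||w'||\Delta\hat w|^2+Q,\qquad Q=c(\Delta p)^2-|\Delta\xi|^2+(\Delta|w|)^2.$$
Since $|w|^2=1-p^2-\chi^2-|\delta|^2$, (6) gives
$$Q\le(c+Cp^2)(\Delta p)^2-(1-Cp^2)|\Delta\xi|^2.\tag8$$
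Here $C$ does not depend on $\varepsilon$, and $p^2=O(\varepsilon)$.

We may assume $Q>0$. Then $\Delta p>0$ and $|\Delta\xi|\le(\sqrt c+Cp^2)\Delta p$. Set
$$\alpha=p'/p,\qquad R=\frac{\Delta\Lambda-Q}{p\,\Delta p}.$$
It suffices to prove $R\ge\gamma\alpha$ for a constant $\gamma>0$. Indeed, (1) then gives $\gamma p'\Delta p\le|\Delta\hat w|^2+2\eta$, and (8) yields the lemma.

**Step 2: Two bounds on $R$.** By (8) and the formula for $\Lambda$,
$$R\ge\alpha-\theta+\frac{\Delta H}{p\,\Delta p}-Cp^2=\alpha-\theta+\frac{E-\alpha^2E'}{1-\alpha}-Cp^2.\tag9$$
As a function of $\xi$, $H$ is convex and satisfies $|\nabla H|^2\le4(1+c)H/c$. Hence $\Delta H\ge-2p'\sqrt{(1+c)E'/c}\,|\Delta\xi|$, and
$$R\ge\alpha\big(1-2\sqrt{(1+c)E'}\big)-\theta-Cp^2.\tag{10}$$

**Step 3: The cases.**

*Case $c=1/2$.* Here $\theta=0$ and $E'\le\varepsilon$, so (10) gives $R\ge\alpha/2-Cp^2$. Within a layer, $p'\ge p^{1/\vartheta}$, so $p^2\le p^{3-1/\vartheta}\alpha$. As $\vartheta>1/3$, we get $R\ge\alpha/4$ for small $\varepsilon$.

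*Case $1/2<c\le\cos55°<0.575$.* Here $\theta<0.15$, and (6) gives $2\sqrt{(1+c)E'}\le0.7$ for small $\varepsilon$. If $\alpha\ge0.6$, then (10) gives $R\ge0.03-Cp^2$. If $\alpha<0.6$, then $\alpha^2\le1-\alpha$. Using $\alpha-\theta\ge\theta\log(\alpha/\theta)$ in (9), we obtain
$$R+Cp^2\ge\theta\log\frac\alpha\theta+E-E'=\theta\log\frac{\Phi'}{\theta\Phi}\ge\theta\log\frac\vartheta\theta>0.$$

*Case $c>1/2$ and $\delta=0$.* Here $|t|=|s|$, and regularity forces $t=s$. Thus $E=E'=0$, and (9) gives $R\ge\vartheta-\theta-Cp^2$.

In each case, $R\ge\gamma\alpha$ once $\varepsilon$ is small. ∎

### B.2 Details of Theorem 2

Let $S$ be a finite family of pairs, with repetitions allowed. Let $\pi$ be the uniform law on it, and let $\mathbb E'$ average over $z'\sim\pi$. Define
$$f_1(z)=-\log\mathbb E'e^{(u'-u)\cdot Dv/\tau},\qquad f_2(z)=-\log\mathbb E'e^{(v'-v)\cdot Du/\tau}.$$
Put $f=(f_1+f_2)/2$ and $\mathcal I(S)=\int f\,d\pi$. Then $\mathcal L_{\rm MCL}=2\log N-2\mathcal I(S)$. Dropping the terms outside a subfamily $U$ shows that
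$$\int_Uf\,d\pi\le\pi(U)\big(\mathcal I(U)-\log\pi(U)\big).\tag{11}$$

#### B.2.1 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Draw $N$ independent pairs from the law in (2). By Jensen's inequality, the expected loss is at most $2\log(1+N/M)$. Hence
$$\mathcal L^*(N,\tau)\le2\log(1+N/M).\tag{12}$$
Conversely, Theorems S1 and S3 give $\mathcal I(S)\le\log F(\tau)+C$. Since the loss is nonnegative, it is at least $2\max\{0,\log(N/F(\tau))-C\}$. ∎

*Proof of Corollary 1.* Theorem 2 and the hypotheses give $\mathcal I(S)\ge\log F(\tau)-C$. Fix a small $\varepsilon$ and let $U=\{\Lambda>\varepsilon/4\}$. By Lemma 3 and Theorem S3, $\mathcal I(U)\le\log\tau^{-n/2}+C$. Apply (11) to $U$ and its complement:
$$\mathcal I(S)\le\log F(\tau)-\pi(U)\log\ell(\tau)+C.$$
Thus $\pi(U)\to0$. Since $|x-y|^2=2\Lambda\le4$ and $\varepsilon$ is arbitrary, the claim follows. ∎

#### B.2.2 Auxiliary Theorems Part 2

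**Theorem S3.** *Suppose that, for every $\eta\ge\tau$, each $\eta$-aligned subfamily of $S$ has size $O(M)$. Then $\mathcal I(S)\le\log M+C$.*

*Proof.* Fix $R\in\mathbb R$ and an integer $l\ge0$. Let
$$U=\{f\ge R,\ \ l\le(f_1-f_2)/2<l+1\}.$$
On $U$, we have $f_1\ge R+l$ and $f_2\ge R-l-1$.

**Step 1: An aligned subset.** Say that $z'$ *conflicts* with $z$ if $(u'-u)\cdot Dv>-\tau$ or $(v'-v)\cdot Du>(2l+1)\tau$. Every pair conflicts with itself. By Markov's inequality, the pairs conflicting with a given $z\in U$ have mass at most
$$e^{1-f_1}+e^{-2l-1-f_2}\le4e^{-R-l}.$$

Join two distinct members of $U$ if either conflicts with the other. By Turán's theorem, a graph with $V$ vertices and average degree $\bar d$ has an independent set of at least $V/(\bar d+1)$ vertices. We obtain an independent set of at least $\pi(U)e^{R+l}/8$ pairs. It is $\eta$-aligned for $\eta=(2l+1)\tau$, and its distinct members have $q\ge2\tau$.

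**Step 2: Counting it.** On one cluster of this set, the functions $q(z,\cdot)$ have supremum norm at most $C\eta$, by (1). Their mutual distances are at least $2\tau$. They lie in the span of $1$, $\lambda'$ and the coordinates of $z'$, which has dimension at most $2d+2$. Comparing volumes of balls bounds their number by $(1+C\eta/\tau)^{2d+2}$. Consequently,
$$\pi(U)\le CM(l+1)^{2d+2}e^{-R-l}.$$

Sum over $l$, and repeat with $f_1,f_2$ exchanged. This gives $\pi(f\ge R)\le CMe^{-R}$. Integrating the tail proves the claim. ∎

### B.3 Details of Theorem 3

#### B.3.1 Proof of Theorem 3

Theorem S2 and (12) give the lower bound in (A1) and the upper bound in (A2).

For the converses, fix $\vartheta$, and then $\varepsilon$, as in Lemma 4. Equal projections onto $\mathbb C$ mean $\delta=0$, so that lemma covers both versions of the theorem.

Put $p_0=\sqrt\tau\log^2(1/\tau)$. Call a pair *exceptional* if it is irregular or has $|p|<p_0$. The region of nonexceptional pairs meets
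$$J=(1+o(1))\,\Theta L(\tau)$$
layers, where $\Theta=\log\theta_*/\log\vartheta$. At the end we let $\vartheta\downarrow\theta_*$, so that $\Theta\downarrow1$.

**Step 1: Exceptional pairs.** Consider an $\eta$-aligned set of exceptional pairs, with $\eta\ge\tau$. Lemma 3 handles irregular pairs and those with $|p|\le\sqrt\eta$.

If $c>1/2$, the rest have $\kappa\le\sqrt2\,p_0$, so Lemma 2 gives size $O(\tau^{-n/2}\log\log(1/\tau))$. If $c=1/2$, the rest meet at most four layers, and so have size $O(\tau^{-n/2})$. In both cases the number of clusters is $o(L(\tau)Z(\tau))$, uniformly in $\eta$.

**Step 2: Proof of (A1).** Take a configuration with margin $m$, and set $\tau=\eta=m/C$ so that each cluster contains at most one pair. By Step 1, it has $o(L(m)A(m))$ exceptional pairs.

For distinct nonexceptional pairs in one layer, Lemma 4 and $q\ge2m$ give $|\hat w-\hat w'|^2\ge(2-o(1))m$. Each layer therefore holds at most $(1+o(1))A(m)$ of them. Summing over the $J$ layers proves (A1).

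**Step 3: Extracting an aligned family.** Now take any configuration $S$. Cut $\mathbb S^{d-1}\times\mathbb S^{d-1}$ into $O(\tau^{-2d})$ cells of diameter at most $\tau$. Call a pair *heavy* if its cell has mass at least $\tau^{2d+2}$.

Let $S_0$ contain the pairs that are not heavy or have $f\le0$. The pairs that are not heavy have mass $O(\tau^2)$, and $f\le2/\tau$. Hence $\int_{S_0}f\,d\pi\le C\tau$.

Put $T=(2d+2)\log(1/\tau)+1$. For heavy $z'$, keeping only its cell in $\mathbb E'$ gives
$$f_1(z)+(u'-u)\cdot Dv/\tau\le T,$$
and similarly for $f_2$. Taking $z'=z$ shows that $f_1,f_2\le T$ on heavy pairs. Outside $S_0$ we also have $f>0$, so $f_1,f_2>-T$ there. The same display now shows that $S\setminus S_0$ is $\eta$-aligned, with $\eta=2T\tau$.

**Step 4: Proof of (A2).** Split $S\setminus S_0$ into its exceptional part $S_1$ and the parts $S_2,\dots,S_{J+1}$ in the layers. Some parts may be empty. By Step 1 and Theorem S3, $\mathcal I(S_1)\le\log M_1$ with $M_1=o(LZ)$.

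Within each other part, Lemma 4 gives $q\le|\hat w-\hat w'|^2+o(\tau)$ whenever $|\hat w-\hat w'|^2\le\eta$, because $\eta^2/p_0^2=o(\tau)$. For all pairs in that part, it follows that
$$e^{-q/2\tau}\ge(1-o(1))\big(e^{-|\hat w-\hat w'|^2/2\tau}-e^{-T}\big).$$

Among probability measures on a sphere, the uniform one minimizes the mean Gaussian kernel (Wang and Isola, 2020, Proposition 1). The minimum is $1/Z$, and $e^{-T}=o(1/Z)$. Lemma 5 thus gives $\mathcal I(S_j)\le\log Z+o(1)$, uniformly for $j\ge2$.

Set $M_0=1$, and $M_j=Z$ for $j\ge2$. Put $\pi_j=\pi(S_j)$ and $\bar\pi_j=M_j/\sum_iM_i$. By (11),
$$\mathcal I(S)\le\sum_j\pi_j\log\frac{M_j}{\pi_j}+o(1)=\log(\Theta LZ)-\sum_j\pi_j\log\frac{\pi_j}{\bar\pi_j}+o(1).\tag{13}$$
Relative entropy is nonnegative, so (A2) follows.

**Step 5: Proof of (A3).** Under its hypothesis, $\mathcal I(S)=\log(LZ)+o(1)$. By (13) and Pinsker's inequality, $(\pi_j)$ is within $\sqrt{(\log\Theta)/2}+o(1)$ of $(\bar\pi_j)$ in total variation. The latter law is uniform on the layers, up to mass $o(1)$.

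On a layer of index $l$, (6) gives $\log|x-y|^2=2l\log\vartheta+O(1)$. For each sign, the index runs from $O(1)$ to $(1+o(1))\log\tau/(2\log\vartheta)$. Under $\bar\pi$, the ratio $\log|x-y|^2/\log\tau$ therefore tends to the uniform law on $[0,1]$. Letting $\Theta\downarrow1$ proves (A3). ∎

#### B.3.2 Technical Lemmas Part 3

**Lemma 5.** *For a finite family $S$, let $W_{ab}=e^{-q(z_a,z_b)/2\tau}$. There is a probability vector $\beta$ with $\mathcal I(S)\le-\log(\beta^\top W\beta)$.*

*Proof.* Put $V=|S|$. The matrix $W$ is symmetric, with positive entries and unit diagonal. Hence $\frac12g^\top Wg-\frac1V\sum_a\log g_a$ attains its minimum over positive vectors $g$.

At the minimum, $g_a(Wg)_a=1/V$. Thus $g^\top Wg=1$, and $P_{ab}=Vg_aW_{ab}g_b$ is doubly stochastic. By the Cauchy–Schwarz inequality,
$$e^{-f(z_a)}\ge\frac1V\sum_bW_{ab}\,e^{(\lambda_b-\lambda_a)/2\tau}=\sum_bP_{ab}\,\frac{e^{(\lambda_b-\lambda_a)/2\tau}}{V^2g_ag_b}.$$

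Take logarithms, apply Jensen's inequality, and average over $a$. The terms in $\lambda$ cancel because $P$ is doubly stochastic. This leaves
$$\mathcal I(S)\le\frac2V\sum_a\log(Vg_a)\le2\log\sum_ag_a.$$
The vector $\beta=g/\sum_ag_a$ proves the claim. ∎
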